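# Sharp Loss Barriers for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss barrier is the extra loss that must be paid to move continuously between two equally good networks. For regularized two-layer ReLU networks of width $m$ on $\mathbb R^{d+1}$, Freeman and Bruna (2017) bounded the barrier by $O(m^{-1/(d+1)})$, and the true rate has remained unknown. We determine it. For every smooth convex loss and every input distribution with bounded second moment, the barrier is $O(m^{-2-3/d})$ at any fixed level above the optimum and $O(m^{-1-3/d})$ at the worst level, with constants independent of $d$. For every $d\ge2$, the squared loss attains both rates, the second one between two global minimizers.

## 1 Introduction

We study loss barriers, the amount by which a training objective must rise along any continuous path between two networks of equal quality. Barriers are small in experiments (Draxler et al., 2018; Garipov et al., 2018), and a theorem of Freeman and Bruna (2017) shows that they vanish as a two-layer ReLU network grows wide. However, that guarantee needs width exponential in the input dimension, and it comes with no lower bound. We prove matching upper and lower bounds. They reveal two regimes: the worst barriers at the bottom of the landscape are higher, by a factor of the width, than the worst barriers at any fixed height above it.

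Sec. 2 defines the barrier and reviews known guarantees. Sec. 3 bounds it in terms of the approximate rank of the family of neurons, and Sec. 4 applies this bound to arbitrary data. Sec. 5 shows that the resulting exponents are optimal. Earlier work is discussed alongside each result, and the proofs appear in the appendix.

**Notation.** We write $\sigma(r)=(r)_+=\max(r,0)$ and $\sigma_w(x)=\sigma(\langle w,x\rangle)$. Vectors carry the Euclidean norm unless marked otherwise, $\mathbb B$ is the unit ball of $\mathbb R^{d+1}$ with $d\ge1$, and $\|f\|_\mu$ is the $L^2(\mu)$ norm. A network with biases on $\mathbb R^d$ corresponds to inputs whose last coordinate is constant.

## 2 Loss Barriers

We use the model of Freeman and Bruna (2017). Let $(x,y)$ be random, where $x\in\mathbb R^{d+1}$ has law $\mu$ and $\mathbb E\|x\|^2\le1$. Let $\ell(\cdot,y)\ge0$ be convex with $\mathbb E\,\ell(0,y)<\infty$. We call $\ell$ *smooth* if its derivative in the first argument is $1$-Lipschitz, and *Lipschitz* if it is itself $1$-Lipschitz in that argument.

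**Definition 1 (Regularized objective).** For $\kappa>0$ and $\theta=(a_i,w_i)_{i=1}^m\in\Theta_m=(\mathbb R\times\mathbb B)^m$, let
$$f_\theta=\sum_{i=1}^m a_i\sigma_{w_i},\qquad F(\theta)=\mathbb E\,\ell(f_\theta(x),y)+\kappa\|a\|_1 .$$
Let $F_\star$ be the infimum of $F$ over networks of all widths.

**Definition 2 (Barrier).** The barrier $\Delta_m(\lambda)$ at level $\lambda>0$ is the infimum of all $\Delta\ge0$ such that any two points of $\{\theta\in\Theta_m:F(\theta)\le\lambda\}$ are joined by a continuous path in $\Theta_m$ along which $F\le\lambda+\Delta$.

Every network with $F\le\lambda$ has $\|a\|_1\le R$, where $R=\lambda/\kappa$ throughout.

**Table 1: Barrier rates for the squared loss,** with $d,\kappa$ fixed and $\lambda$ bounded.

| Result | Fixed height above $F_\star$ | Worst level |
|---|---|---|
| Freeman and Bruna (2017) | $O(m^{-1/(d+1)})$ | no faster |
| Random dropout (folklore) | $O(m^{-1})$ | $O(m^{-1})$ |
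| **Cor. 1** | $O(m^{-2-3/d})$ | $O(m^{-1-3/d})$ |
| **Thm. 2** ($d\ge2$) | $\Omega(m^{-2-3/d})$ | $\Omega(m^{-1-3/d})$ |

### 2.1 Known guarantees

Freeman and Bruna (2017) free up neurons by merging clusters of nearby weights. Baturin (2026) extends this argument to convex Lipschitz losses and uses it to convert approximation rates into barrier rates. The diameter of such clusters decays only as $m^{-\Theta(1/d)}$.

Kuditipudi et al. (2019) connect any two networks that tolerate dropping half of their neurons, a condition later weakened by Nguyen et al. (2021). Shevchenko and Mondelli (2020) verify it for SGD solutions in the mean-field regime. Combined with Maurey's sampling argument, the dropout path gives $O(R^2/m)$ for smooth losses. We regard this bound as folklore and take it as our baseline.

Exact connectivity is known when the width exceeds the sample size or the dimension of the span of the neurons (Nguyen, 2019; Venturi et al., 2019). For a general distribution, both are infinite.

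## 3 Low-Rank Connectivity

Our upper bounds use a single property of the neurons.

**Definition 3 (Low-rank neurons).** For $D>0$ and $\nu\in[0,3]$, the neurons are *$(D,\nu)$-low-rank* if, for every integer $r\ge0$, some subspace $W\subset L^2(\mu)$ of dimension at most $r$ satisfies
$$\sup_{w\in\mathbb B}\operatorname{dist}(\sigma_w,W)^2\le D(r+1)^{-\nu}.$$

It is convenient to forget the order of the neurons. A *configuration* $u$ is a finitely supported nonnegative measure on the set of *atoms* $\{\pm1\}\times\mathbb B$. It has total mass $|u|$, computes $f_u=\sum_{(s,w)}u(s,w)\,s\,\sigma_w$, and has objective $F(u)=\mathbb E\,\ell(f_u(x),y)+\kappa|u|$, which is convex in $u$. Each $\theta\in\Theta_m$ defines a configuration with at most $m$ atoms and the same objective.

Our first result, proved in App. A, prices the removal of each atom separately.

**Lemma 1 (Neuron thinning).** Suppose the neurons are $(D,\nu)$-low-rank. Let $u$ have $n$ atoms, and let $j\ge1$. There is a random configuration $\hat u$ of mass $|u|$, supported on at most $j$ atoms of $u$, such that
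$$\mathbb E f_{\hat u}=f_u,\qquad \mathbb E\|f_{\hat u}-f_u\|_\mu^2\le CD|u|^2\sum_{p=j+1}^{n}p^{-2-\nu},$$
where $C$ is a universal constant.

The proof runs a balanced random walk, as in the cube method (Deville and Tillé, 2004) and the Gram–Schmidt walk (Bansal et al., 2018). As in the thinning analysis of Carrell et al. (2025), it treats a low-rank component and its residual separately. Our main upper bound, proved in App. B, turns this lemma into paths.

**Theorem 1 (Low-rank connectivity).** Suppose the neurons are $(D,\nu)$-low-rank, $m\ge2$, and $k\in\{1,\dots,m\}$. The following hold with a universal constant $C$.

(a) If $\ell$ is smooth, then $\Delta_m(\lambda)\le CDR^2m^{-1-\nu}$. Moreover,
$$\Delta_m(\lambda)\le CDR^2\,k\,m^{-2-\nu}\quad\text{whenever}\quad \lambda-F_\star\ge CDR^2\,k^{-\nu/2}m^{-1-\nu/2}.$$

(b) If $\ell$ is Lipschitz, then $\Delta_m(\lambda)\le C\sqrt D R\,m^{-(1+\nu)/2}$. Moreover,
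$$\Delta_m(\lambda)\le C\sqrt{Dk}\,R\,m^{-1-\nu/2}\quad\text{whenever}\quad \lambda-F_\star\ge C\sqrt DR\,k^{-(1+\nu)/2}.$$

The first bound in each part follows the dropout path, with Lem. 1 in place of random sampling. The second frees only $k$ neurons and uses them to descend. For smooth losses this is a conditional gradient step, and the loss it saves pays for freeing the next $k$ neurons.

## 4 Connecting ReLU Networks

ReLU neurons are low-rank under every input distribution, as we prove in App. C.

**Proposition 1 (ReLU neurons are low-rank).** For every $d$ and $\mu$, the neurons are $(D,3/d)$-low-rank with a universal constant $D$.

The exponent $3/d$ and the packing argument behind it come from the approximation theory of zonoids and shallow networks (Matoušek, 1996; Bach, 2017; Siegel, 2025). Taking $k=1$ in Thm. 1(a) now gives the upper bounds of Tab. 1.

**Corollary 1 (ReLU barriers).** For every smooth loss and $m\ge2$,
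$$\Delta_m(\lambda)\le CR^2m^{-1-3/d}.$$
If $\lambda-F_\star\ge CR^2m^{-1-3/(2d)}$, then
$$\Delta_m(\lambda)\le CR^2m^{-2-3/d}.$$
The constant $C$ is universal.

At a fixed level above $F_\star$, width $O(\varepsilon^{-1/2})$ therefore gives barrier $\varepsilon$ in every dimension. The bound of Freeman and Bruna requires width $\varepsilon^{-(d+1)}$. For the Lipschitz losses of Baturin (2026), Thm. 1(b) gives $O(m^{-1-3/(2d)})$ at a fixed level above $F_\star$ and $O(m^{-1/2-3/(2d)})$ at the worst level.

## 5 Matching Lower Bounds

Lower bounds on approximation error do not give barriers, since the endpoints of a path may pay that error too. Disconnected minima and spurious valleys are known to exist (Kuditipudi et al., 2019; Venturi et al., 2019). Our next result, proved in App. D, determines how high their walls can be.

**Theorem 2 (Both exponents are optimal).** Let $d\ge2$ and $\ell(r,y)=\frac12(r-y)^2$. There is $c=c(d)>0$ such that, for every $\kappa\in(0,c]$ and $m\ge m_0(d,\kappa)$, each of the following holds for some distribution with $\|x\|\le1$ and $|y|\le1$.

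(a) $F$ has a local minimum on $\Theta_m$ whose value $\lambda\in[F_\star+c,1]$ satisfies $\Delta_m(\lambda)\ge c\,m^{-2-3/d}$.

(b) $F$ has two global minimizers on $\Theta_m$ such that every path between them rises by at least $c\,m^{-1-3/d}$.

In both parts, the labels make the regularizer confine the neurons to a grid, in the manner of a dual certificate for sparse recovery (Candès and Fernandez-Granda, 2014). For (b), we place most of the data on the zero set of one network $H$. The positive and negative parts of $H$ then fit these data equally well. A fine sawtooth inside $H$ makes its zero set so dense that the data admit no other useful relation among the grid neurons. A cheap path would have to pass through a mixture of the two parts, which needs too many neurons.

The hard distributions depend on $m$, so Thm. 2 concerns worst-case rates. We do not prove matching lower bounds for $d=1$, for nonsmooth losses, or for heights $\lambda-F_\star$ between $m^{-1-3/d}$ and $m^{-1-3/(2d)}$, where Thm. 1 interpolates between the two regimes.

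## References

- Bach, F. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- Bansal, N., Dadush, D., Garg, S., and Lovett, S. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018.
- Baturin, S. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
- Candès, E. and Fernandez-Granda, C. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 2014.
- Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., and Mackey, L. Low-rank thinning. *ICML*, 2025.
- Deville, J.-C. and Tillé, Y. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- Draxler, F., Veschgini, K., Salmhofer, M., and Hamprecht, F. Essentially no barriers in neural network energy landscape. *ICML*, 2018.
- Freeman, C. D. and Bruna, J. Topology and geometry of half-rectified network optimization. *ICLR*, 2017.
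- Garipov, T., et al. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.
- Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- Hoffman, A. J. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- Kuditipudi, R., et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.
- Matoušek, J. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- Nguyen, Q. On connected sublevel sets in deep learning. *ICML*, 2019.
- Nguyen, Q., Bréchet, P., and Mondelli, M. When are solutions connected in deep networks? *NeurIPS*, 2021.
- Rudin, W. Some theorems on Fourier coefficients. *Proc. AMS*, 1959.
- Shevchenko, A. and Mondelli, M. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. *ICML*, 2020.
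- Siegel, J. W. Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constr. Approx.*, 2025.
- Venturi, L., Bandeira, A. S., and Bruna, J. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- Wenocur, R. S. and Dudley, R. M. Some special Vapnik–Chervonenkis classes. *Discrete Math.*, 1981.

## A Proof of Lem. 1: Neuron thinning

**One step.** Let $u$ have $p\ge2$ atoms. We find a signed measure $v$ on these atoms, of total weight zero, such that $u\pm v\ge0$, one of $u\pm v$ has fewer than $p$ atoms, and
$$\|f_v\|_\mu^2\le CD|u|^2p^{-2-\nu}.\tag{1}$$

If $p<8$, let $v$ move the whole weight of the lightest atom to another atom. Def. 3 with $r=0$ gives $\|f_v\|_\mu^2\le4D|u|^2$, which implies (1).

If $p\ge8$, let $\phi_1,\dots,\phi_q$ be the signed neurons of the $q=\lfloor p/2\rfloor$ lightest atoms. Their weights satisfy $u_i\le2|u|/p$. Take $W$ from Def. 3 with $r+1=\lfloor q/2\rfloor\ge p/8$, and put $\tau=D(r+1)^{-\nu}$. Let $\Pi$ be the orthogonal projector onto
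$$\Big\{z\in\mathbb R^q:\ \sum_i z_i=0,\ \ \sum_i z_i\phi_i\perp W\Big\},$$
a subspace of dimension at least $q-r-1\ge q/2$. On this subspace, $\sum_iz_i\phi_i=\Psi z$, where $\Psi e_i$ is the component of $\phi_i$ orthogonal to $W$. We have
$$\sum_i\|\Psi\Pi e_i\|_\mu^2\le\sum_i\|\Psi e_i\|_\mu^2\le q\tau,\qquad \sum_i\|\Pi e_i\|_\infty^2\ge\sum_i\Pi_{ii}^2\ge\frac{(\operatorname{tr}\Pi)^2}{q}\ge\frac q4 .$$
Hence some nonzero column $z$ of $\Pi$ satisfies $\|\Psi z\|_\mu^2\le4\tau\|z\|_\infty^2$. Let $v$ be the largest multiple of $z$ with $|v_i|\le u_i$ for all $i$. One of $u\pm v$ loses an atom, and $\|f_v\|_\mu^2\le16\tau|u|^2/p^2$. This proves (1).

**The walk.** While more than $j$ atoms remain, replace $u$ by $u\pm v$ with a fair random sign. The mass is constant and the support never grows. Each step loses an atom with probability at least $1/2$, so the expected number of steps taken at each support size is at most $2$. The functions $f_u$ form a bounded martingale. Summing (1) over its orthogonal increments proves the lemma. ∎

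## B Proof of Thm. 1: Low-rank connectivity

Call a finite sequence of configurations a *chain* if any two consecutive members together use at most $m$ atoms. The following lemma, proved in App. B.1, converts chains into paths.

**Lemma B.1 (Chains give paths).** Suppose a chain joins the configurations of $\theta,\theta'\in\Theta_m$, and some member has fewer than $m$ atoms. Then $\theta$ and $\theta'$ are joined by a path on which $F$ never exceeds its maximum over the chain.

Let $\varphi(V)=V$ for smooth losses and $\varphi(V)=\sqrt V$ for Lipschitz losses. Adding a mean-zero random function of expected squared norm $V$ raises the expected loss by at most $\varphi(V)$, and thinning leaves the regularizer unchanged. Lem. 1 therefore gives two moves, where $b$ is a universal multiple of $DR^2$.

- **(T1)** For $k\le m/2$, a configuration of mass at most $R$ with at most $m$ atoms can be thinned to at most $m-k$ atoms, raising $F$ by at most $\varphi(bkm^{-2-\nu})$.
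- **(T2)** In a sum $u+u'$ with $|u'|\le tR$, the summand $u'$ can be thinned to at most $k$ atoms, raising $F$ by at most $\varphi(bt^2k^{-1-\nu})$.

**All levels.** Let $u,u'$ have at most $m$ atoms and objective at most $\lambda$. Use (T2) to thin them to $\hat u,\hat u'$, each with at most $\lfloor m/2\rfloor\ge m/3$ atoms. Then $u,\hat u,\hat u',u'$ is a chain on which
$$F\le\max\{F(u),F(u')\}+\varphi(81\,b\,m^{-1-\nu}).\tag{2}$$
With Lem. B.1, this proves the first bound in (a) and in (b). It also proves the second bounds when $k>m/2$. From now on let $k\le m/2$, and put $\gamma=\lambda-F_\star$ and $\varepsilon=bkm^{-2-\nu}$.

**Smooth losses.** Let $t=(k/m)^{1+\nu/2}$, so that $bt^2k^{-1-\nu}=\varepsilon$. Since
$$\varepsilon/t=bk^{-\nu/2}m^{-1-\nu/2}\ge bm^{-1-\nu},$$
the hypothesis with $C$ large gives $t\gamma\ge12\varepsilon$ and $\gamma\ge162\,bm^{-1-\nu}$. Fix a configuration $u_\star$ with $F(u_\star)\le F_\star+\gamma/4$. Its mass is at most $R$.

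Suppose $u$ has at most $m$ atoms and $\lambda-\gamma/2<F(u)\le\lambda$. Apply (T1) to obtain $\hat u$. Then apply (T2) to the second summand of $(1-t)\hat u+tu_\star$ to obtain $u^+$. The sequence $u,\hat u,u^+$ is a chain, $F(\hat u)\le\lambda+\varepsilon$, and convexity gives
$$F(u^+)\le(1-t)(F(u)+\varepsilon)+tF(u_\star)+\varepsilon\le F(u)-\frac{t\gamma}4+2\varepsilon\le F(u)-\varepsilon .$$
After finitely many repetitions, $F\le\lambda-\gamma/2$. Descend in this way from both endpoints. By (2), the two resulting configurations are joined by a chain on which $F\le\lambda$. Lem. B.1 now gives $\Delta_m(\lambda)\le\varepsilon$.

**Lipschitz losses.** Take $u_\star$ with $F(u_\star)\le F_\star+\gamma/2$, and thin it to $\hat u_\star$ with at most $k$ atoms. By (T2) and the hypothesis, $F(\hat u_\star)\le\lambda$. Apply (T1) to the endpoints $u,u'$. The chain $u,\hat u,\hat u_\star,\hat u',u'$ gives $\Delta_m(\lambda)\le\sqrt\varepsilon$. ∎

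### B.1 Proof of Lem. B.1: Chains give paths

Call neuron $i$ *idle* if $a_i=0$. Two operations leave $F$ constant: moving an idle neuron within $\mathbb B$, and transferring weight between two neurons that carry the same atom. We may thus assume that each atom is carried by one neuron.

To follow one link of the chain, move idle neurons onto the new atoms and interpolate the output weights linearly. The configuration moves along a segment, so $F$ is convex along this path. Follow the chain from both ends up to a member with fewer than $m$ atoms.

The two resulting networks differ only in the positions of idle neurons and in which neuron carries which atom. We correct the assignment one atom at a time. If its target neuron carries another atom, hand that atom to an idle neuron. Then hand the desired atom to the target. ∎

## C Proof of Prop. 1: ReLU neurons are low-rank

By homogeneity it suffices to treat unit vectors $w$. We may assume $\mathbb E\|x\|^2>0$. Let $\rho$ be the average of the standard Gaussian law and the law $\mu$ reweighted in proportion to $\|x\|^2$. Let $\rho(w,w')$ be the $\rho$-measure of the set where $\mathbf 1[\langle w,x\rangle>0]\ne\mathbf 1[\langle w',x\rangle>0]$. The Gaussian half gives $\|w-w'\|\le2\pi\rho(w,w')$.

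Split these halfspaces by the sign $s\in\{-1,0,1\}$ of $w_{d+1}$. Each family consists of sets $\{x:\langle v,x_{1:d}\rangle+sx_{d+1}>0\}$ with $v\in\mathbb R^d$, so it has VC dimension at most $d$ (Wenocur and Dudley, 1981). By Haussler (1995), a $\delta$-separated subset of such a family has at most $e(d+1)(2e/\delta)^d$ members for $\delta\le1$.

Take a maximal $\delta$-separated set of centers $w_0$, and let $W$ be spanned by the functions $x_i\mathbf 1[\langle w_0,x\rangle>0]$. Then
$$\dim W\le3e(d+1)^2(2e/\delta)^d\le(K/\delta)^d,\qquad K=24e^2 .$$
Given $w$, choose a center with $\rho(w,w_0)\le\delta$. The functions $\sigma_w(x)$ and $\langle w,x\rangle\mathbf 1[\langle w_0,x\rangle>0]$ differ only where the two indicators disagree. There, $|\langle w,x\rangle|\le\|w-w_0\|\|x\|$. Hence
$$\operatorname{dist}(\sigma_w,W)^2\le(2\pi\delta)^2\cdot2\delta .$$
If $r\ge K^d$, take $\delta=Kr^{-1/d}$. Otherwise take $W=\{0\}$ and use $\|\sigma_w\|_\mu^2\le1\le8K^3(r+1)^{-3/d}$. ∎

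## D Proof of Thm. 2: Both exponents are optimal

Here $c,C,c_1,c_2,c_3$ denote positive constants that depend only on $d$, and $m$ is large in terms of $d$ and $\kappa$. It suffices to construct data and levels bounded by $C$, because replacing $(x,y,\kappa)$ by $(x/C,y/C,\kappa/C^2)$ divides $F$ by $C^2$.

Write $x=(z,t,x_0)$ and $w=(p,s,-\beta)$ with $z,p\in\mathbb R^{d-1}$, so that
$$\sigma_w(x)=\sigma(\langle p,z\rangle+st-\beta x_0).$$
A point $(z,t)$ stands for $(z,t,1)$. For integers $N\le N_1$, set
$$\delta=1/N,\qquad \delta_1=1/N_1,\qquad T=2d+5,\qquad Q=[1,2]^{d-1}\times[-2d,5].$$
We use three kinds of weight vectors.

- The *grid sites* are $(\omega,1,-b)$ with $\omega\in\{0,\delta,\dots,1\}^{d-1}$ and $b\in\{3,3+\delta,\dots,4\}$. For $j=(\omega,b)$, write $\phi_j(z,t)=\sigma(t+\langle\omega,z\rangle-b)$.
- The *comb sites* are $(e_1,0,-l\delta_1)$ for $l=0,\dots,3N_1$. Their neurons depend only on $z_1$.
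- The *free cone* is $K_{\rm free}=\{p_1=0,\ 0\le p_k\le s\text{ for all }k,\ \beta\ge Ts\}$. Its neurons vanish on $Q$ and do not depend on $z_1$. It contains the two *free sites* $(0,1,-T)$ and $(0,1,-T-1)$.

Let $Z$ be the union of $K_{\rm free}$ and the rays through all sites. We need two lemmas, proved in Apps. D.3 and D.4.

**Lemma D.1 (Confining the neurons).** There is a positively homogeneous function $P$ that vanishes at every site and satisfies
$$c\,\delta_1\operatorname{dist}(w,Z)\le P(w)\le\|w\|.$$
Moreover, $\|w\|-P(w)=\int\psi\,\sigma_w\,d\mu_a$ for some probability measure $\mu_a$ on the unit sphere and some function $\psi$ with $|\psi|\le C$.

**Lemma D.2 (Independence of grid neurons).** If $g$ is the sum of $\sum_ju_j\phi_j$ and an affine function, then $\int_Qg^2\ge c\,\delta^3\|u\|^2$.

Fix a probability measure $\mu_0$, a target $f_*$, and $\eta\in[\kappa,\frac12]$. With probability $1-\eta$, draw $x\sim\mu_0$ and set $y=f_*(x)$. Otherwise draw $x\sim\mu_a$ and set $y=f_*(x)+(\kappa/\eta)\psi(x)$. Expanding the square gives
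$$F(\theta)=F_0+\tfrac12\|f_\theta-f_*\|_\mu^2+\kappa\operatorname{pen}(\theta),\tag{3}$$
where $F_0$ does not depend on $\theta$ and
$$\operatorname{pen}(\theta)=\sum_i\Big(|a_i|-a_i\big(\|w_i\|-P(w_i)\big)\Big).$$
The $i$-th term equals $a_i(1-\|w_i\|+P(w_i))$ if $a_i\ge0$, and it is at least $|a_i|$ otherwise. Therefore
$$\operatorname{pen}(\theta)\ge c\,\delta_1\sum_i|a_i|\operatorname{dist}(w_i,Z).\tag{4}$$
The penalty is zero if every non-idle neuron has $a_i>0$ and a unit weight vector pointing at a site.

### D.1 Proof of part (a)

Take $N=N_1=\lceil m^{1/d}\rceil$. Let $w_1^\circ,\dots,w_m^\circ$ be unit vectors pointing at distinct grid sites. Put $\theta^\circ=(1/m,w_i^\circ)_{i=1}^m$ and $f_*=f_{\theta^\circ}$. Let $\eta=\frac12$, and let $\mu_0$ be the average of the uniform law on $Q$ and a point mass at $x_*=(0,0,1)$.

Change the label of this point mass from $f_*(x_*)=0$ to $1$. After adjusting $F_0$, this adds $-\frac14f_\theta(x_*)$ to (3), and $F(\theta^\circ)=F_0\le C$. Appending the neuron $(a,w)=(\frac18,x_*)$ to $\theta^\circ$ changes $F$ by at most
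$$\frac{a^2}2+\kappa a-\frac a4\le-\frac1{64}\qquad\text{for }\kappa\le\frac1{16}.$$
Thus $F_0\ge F_\star+\frac1{64}$.

Let $U=\{\theta:\max_i\|w_i-w_i^\circ\|\le c_1\delta\}$. Each $w_i^\circ$ is at distance at least $c\delta$ from $K_{\rm free}$ and from the rays through the other sites. For small $c_1$ and $\theta\in U$, the point of $Z$ nearest to $w_i$ therefore lies on the ray through $w_i^\circ$, and $f_\theta(x_*)=0$. In particular, $F\ge F_0$ on $U$, so $\theta^\circ$ is a local minimum. Moreover, $\|w_i-w_i^\circ\|\le2\operatorname{dist}(w_i,Z)+1-\|w_i\|$, which gives
$$\operatorname{pen}(\theta)\ge c\,\delta\sum_i|a_i|\,\|w_i-w_i^\circ\|\qquad\text{on }U.\tag{5}$$

Suppose that $\max_i\|w_i-w_i^\circ\|=c_1\delta$ and $\epsilon^2:=F(\theta)-F_0\le c_2\delta^3/m^2$. By (3) and (5), replacing each $w_i$ by $w_i^\circ$ changes $f_\theta$ on $Q$ by at most $C\epsilon^2/(\kappa\delta)\le C\epsilon$. Lem. D.2 then gives
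$$\delta^3\sum_i(a_i-1/m)^2\le C\epsilon^2 .$$
For small $c_2$, every $a_i$ is thus at least $1/(2m)$. Now (5) gives $\epsilon^2\ge c\kappa\delta^2/m$, a contradiction for large $m$.

Every path that starts at $\theta^\circ$ and leaves $U$ therefore rises by at least $c_2\delta^3/m^2\ge cm^{-2-3/d}$. Swapping two neurons of $\theta^\circ$ gives a point outside $U$ with the same objective. This proves (a). ∎

### D.2 Proof of part (b)

Choose a multiple $N$ of $8$ with $0.55N^d\le m\le0.6N^d$. For a small constant $\alpha=\alpha(d)$, set
$$N_1=\big\lceil\alpha^{-1/2}N^{(d+3)/4}\big\rceil,\qquad A=\delta_1^2 .$$
Then $A^2\le\alpha^2\delta^{d+3}$ and $A^2\ge cm^{-1-3/d}$. Since $d\ge2$, we also have $N=o(N_1)$ and $N_1=o(N^d)$.

**Step 1: a network that is small everywhere.** Define the tent
$$\Lambda_\varrho(r)=\sigma(r+\varrho)-2\sigma(r)+\sigma(r-\varrho)=(\varrho-|r|)_+ .$$
With $\chi_l=(1-2|l|/N)_+$, let
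$$G(r)=\sum_{l\in\mathbb Z}(-1)^l\chi_l\,\Lambda_\delta(r-l\delta).$$
The Fourier transform of $G$ is that of a tent times a shifted Fejér kernel. Hence $\hat G\ge0$ and $\int\hat G=G(0)=\delta$.

The Rudin–Shapiro signs $\varsigma_n\in\{\pm1\}$ satisfy $|\sum_{n<N}\varsigma_ne^{in\xi}|\le5\sqrt N$ for all $N$ and $\xi$ (Rudin, 1959). For $\omega\in\{0,\delta,\dots,1-\delta\}^{d-1}$, put $\varsigma_\omega=\prod_k\varsigma_{N\omega_k}$, and define
$$h(z,t)=a_0\sum_\omega\varsigma_\omega\,G\big(t+\langle\omega,z\rangle-\tfrac72\big),\qquad a_0=\frac{A}{2\delta(5\sqrt N)^{d-1}} .$$
Fourier inversion gives $|h|\le A/2$ everywhere.

Write $h=\sum_jv_j\phi_j$. The coefficient at $j=(\omega,\frac72+l\delta)$ is
$$v_j=-a_0\,\varsigma_\omega(-1)^l(\chi_{l-1}+2\chi_l+\chi_{l+1}).$$
Each sign therefore occurs at most $N^{d-1}(N/2+1)$ times. The sites with $|l|\le3N/8$ have $|v_j|\ge a_0/2$. We call them *heavy*, and there are at least $\frac34N^d$ of them.

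Let $\zeta_l=1+l\delta_1$, and define
$$S(z_1)=\delta_1\sum_{l=0}^{N_1}(-1)^l\Lambda_{\delta_1}(z_1-\zeta_l),$$
$$H=h+S+A\sigma(t-T)-3A\sigma(t-T-1).$$
The sawtooth $S$ uses comb sites and satisfies $S(\zeta_l)=(-1)^lA$ for $0\le l\le N_1$. As a network on $\mathbb R^{d+1}$, each tent is even and positively homogeneous. Consequently $|H(x)|\le CA\|x\|$ for all $x$.

Split $H=f^+-f^-$ by the signs of its coefficients. Each part uses $(\frac12+o(1))N^d\le m$ sites. After normalizing the weight vectors, $f^\pm$ is computed by a network $\theta^\pm\in\Theta_m$ with $\operatorname{pen}(\theta^\pm)=0$ and $\|a\|_1\le C$.

**Step 2: data on the zero set of $H$.** On $Q$ we have $H=h+S$. Fix a line in $Q$ parallel to the $z_1$-axis and an index $0\le l<N_1$. On the middle half of $[\zeta_l,\zeta_{l+1}]$, the function $S$ runs between $-A/2$ and $A/2$, so $H$ has a zero there. Let $\mu_1$ be the law of the smallest such zero when the line and $l$ are uniform. The next lemma, proved in App. D.5, says that $\mu_1$ detects grid neurons as well as the uniform law does.

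**Lemma D.3 (Sampling on the zero set).** If $\alpha$ is small enough, every $g$ as in Lem. D.2 satisfies $\|g\|_{\mu_1}^2\ge c\,\delta^3\|u\|^2$.

For $0\le l\le N_1$, let $x^{(l)}$ be the point with $z=\zeta_le_1$, and with $t=T+1$ for odd $l$ and $t=T+2$ for even $l$. There $h=0$, and the last two terms of $H$ cancel $S$. Let $\mu_2$ be uniform on these points, and let $\mu_0=(\mu_1+\mu_2)/2$. Then $H=0$ almost surely under $\mu_0$.

For $\tau\in[0,1]$, use the target $f_*=f^-+\tau H$ in (3), and write $E_\tau=F-F_0\ge0$. Since $H$ contributes only through $\mu_a$,
$$E_\tau(\theta^\pm)\le C\eta A^2.\tag{6}$$

**Step 3: a wall between $\theta^-$ and $\theta^+$.** Let $y_l$ be the value of $f_\theta-f^-$ at $(z,t)=(\zeta_le_1,0)$, and define
$$\Omega(\theta)=\frac1{N_1-1}\sum_{l=1}^{N_1-1}(-1)^l\,\frac{2y_l-y_{l-1}-y_{l+1}}{4A}.$$
This function is continuous. All grid neurons and free neurons vanish at these points, so $\Omega(\theta^-)=0$ and $\Omega(\theta^+)=1$. We claim that, for some $c_3$ independent of $\eta$ and $\tau$,
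$$\theta\in\Theta_m\ \text{ and }\ \Omega(\theta)=\tfrac12\quad\Longrightarrow\quad E_\tau(\theta)>c_3A^2.\tag{7}$$

Suppose $\epsilon^2:=E_\tau(\theta)\le A^2$. Move each $w_i$ to a nearest point of $Z$. By (4), this changes $f_\theta$ at every point used above by at most $C\epsilon^2/(\kappa\delta_1)\le C\epsilon$, since $\epsilon\le\delta_1^2\le\kappa\delta_1$. Subtract $f^-$ from the resulting network, and call the difference $J$. Then
$$J=\sum_j(u_j-v_j^-)\phi_j+B(z_1)+Y,\qquad \|J\|_{\mu_1}+\|J\|_{\mu_2}\le C\epsilon .$$
Here $v=v^+-v^-$ is the split by signs, $u$ has at most $m$ nonzero entries, $B$ combines comb neurons, and $Y$ combines free neurons.

We first identify $B$. All grid neurons are active at the points $x^{(l)}$, and $Y$ does not depend on $z_1$. Hence, for some slope $\vartheta$, the value $J(x^{(l)})$ is $B(\zeta_l)+\vartheta\zeta_l$ plus a number that depends only on the parity of $l$. Write that number as $q_0-q(-1)^lA$, and set
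$$\tilde B(z_1)=B(z_1)+\vartheta z_1+q_0-qS(z_1).$$
This function is affine between consecutive $\zeta_l$, and $\tilde B(\zeta_l)=J(x^{(l)})$. Its values at the $\zeta_l$ thus have mean square at most $C\epsilon^2$. It follows that
$$\|\tilde B\|_{\mu_1}\le C\epsilon,\qquad|\Omega(\theta)-q|\le C\epsilon/A.\tag{8}$$

Under $\mu_1$ we have $Y=0$ and $S=-h$. So $J-\tilde B$ agrees there with an affine function plus $\sum_j(u_j-v_j^--qv_j)\phi_j$. Lem. D.3 gives
$$\delta^{3/2}\,\big\|u-(1-q)v^--qv^+\big\|\le C\epsilon .$$
At least $\frac34N^d-m\ge0.15N^d$ heavy sites have $u_j=0$. Each contributes a coordinate of size at least $\min(|q|,|1-q|)\,a_0/2$. Since $\delta^{3/2}N^{d/2}a_0=A/(2\cdot5^{d-1})$, we obtain
$$\min(|q|,|1-q|)\le C\epsilon/A .$$
By (8), $\Omega(\theta)$ lies within $C\epsilon/A$ of $\{0,1\}$. This proves (7).

**Step 4: two global minimizers.** Fix $\eta=\eta(d)$ so that the right side of (6) is at most $c_3A^2/2$, and let $\kappa\le\eta$. Let $M_-(\tau)$ and $M_+(\tau)$ be the minima of $E_\tau$ over the closed subsets $\{\Omega\le\frac12\}$ and $\{\Omega\ge\frac12\}$ of $\Theta_m$. They are attained, because $F$ is continuous and $F\ge\kappa\|a\|_1$. They are continuous in $\tau$, because $\sqrt{E_\tau(\theta)}$ is Lipschitz in $\tau$ uniformly over $\theta$.

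Both minima are nonnegative, and $M_-(0)=M_+(1)=0$. Hence $M_-(\tau)=M_+(\tau)$ for some $\tau$. For this $\tau$, each of the two sets contains a global minimizer, with value at most $c_3A^2/2$. Every path between these minimizers meets $\{\Omega=\frac12\}$. By (7), it rises by at least $c_3A^2/2\ge cm^{-1-3/d}$. ∎

### D.3 Proof of Lem. D.1: Confining the neurons

For linear forms $L,L'$ in $w$, penalize the condition $L\ge0$ by $\sigma(-L)$. Penalize the condition $LL'\ge0$ by
$$\pi(L,L')=\sigma(L)+\sigma(L')-\sigma(L+L')=\min(|L|,|L'|)\,\mathbf 1[LL'<0].$$
Let $P_0$ be the sum of the penalties for
$$s\ge0,\qquad p_k\ge0\ \ (k\ge1),\qquad s-p_k\ge0\ \ (k\ge2),\qquad\beta-3s\ge0,$$
$$s(s-p_1)\ge0,\qquad(\beta-4s)(\beta-Ts)\ge0,\qquad p_1(4s+3p_1-\beta)\ge0 .$$
Separating the cases $s>0$ and $s=0$, and using $T>7$, shows that the zero set of $P_0$ is $K=K_{\rm grid}\cup K_{\rm comb}\cup K_{\rm free}$, where
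$$K_{\rm grid}=\{0\le p_k\le s\text{ for all }k,\ 3s\le\beta\le4s\},$$
$$K_{\rm comb}=\{s=0,\ p=p_1e_1,\ 0\le\beta\le3p_1\}.$$

The function $P_0$ depends only on $d$, and it is linear on each of finitely many polyhedral cones that cover the space. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Applying this to the zero set of $P_0$ within each cone gives $\operatorname{dist}(w,K)\le CP_0(w)$.

Next, let
$$\begin{aligned}P_1={}&\delta\sum_{k=1}^{d-1}\sum_{l=0}^{N-1}\pi\big(p_k-l\delta s,\ p_k-(l+1)\delta s\big)+\delta\sum_{l=3N}^{4N-1}\pi\big(\beta-l\delta s,\ \beta-(l+1)\delta s\big)\\&+\delta_1\sum_{l=0}^{3N_1-1}\pi\big(\beta-l\delta_1p_1,\ \beta-(l+1)\delta_1p_1\big).\end{aligned}$$
This function is nonnegative and $C$-Lipschitz, and it vanishes at every site. On $K_{\rm grid}$, its first two terms equal $\delta$ times the $\ell_1$ distance from $w$ to the nearest vector $s(\omega,1,-b)$. On $K_{\rm comb}$, its last term equals $\delta_1$ times the distance from $w$ to the nearest vector $p_1(e_1,0,-l\delta_1)$. Hence $P_1\ge\delta_1\operatorname{dist}(\cdot,Z)$ on $K$. If $w'$ is a point of $K$ nearest to $w$, then
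$$\delta_1\operatorname{dist}(w,Z)\le\|w-w'\|+P_1(w')\le C\big(P_0(w)+P_1(w)\big).$$

Finally, $P_0+P_1=\sum_jr_j\sigma(\langle w,x_j\rangle)$ for unit vectors $x_j$ and coefficients with $\sum_j|r_j|\le C$. Dividing by this constant defines $P$ with $P(w)\le\|w\|$. The function $\|w\|$ is a constant multiple of the average of $\sigma_w$ over the unit sphere. So $\|w\|-P(w)$ is the integral of $\sigma_w$ against a nonzero signed measure of total variation at most $C$. Take $\mu_a$ to be its normalized variation measure, and $\psi$ its density with respect to $\mu_a$. ∎

### D.4 Proof of Lem. D.2: Independence of grid neurons

Let $\varrho=\delta/4$, and take a second difference in $t$:
$$\tilde g(z,t)=g(z,t+\varrho)-2g(z,t)+g(z,t-\varrho)=\sum_{\omega,b}u_{\omega,b}\,\Lambda_\varrho(t+\langle\omega,z\rangle-b).$$
For $z\in[1,2]^{d-1}$, this function vanishes unless $t\in[-2d+\varrho,5-\varrho]$. Its squared integral over $[1,2]^{d-1}\times\mathbb R$ is therefore at most $16\int_Qg^2$. Its Fourier transform in $t$ is
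$$\Big(\frac{\sin\pi\varrho\xi}{\pi\xi}\Big)^2\sum_\omega e^{2\pi i\xi\langle\omega,z\rangle}U_\omega(\xi),\qquad U_\omega(\xi)=\sum_bu_{\omega,b}\,e^{-2\pi i\xi b}.$$

For $\xi\in[N,2N]$, the first factor is at least $c\delta^2$. The functions $z\mapsto e^{2\pi i\xi\langle\omega,z\rangle}$ are orthogonal on a subcube of $[1,2]^{d-1}$ with side $N/\xi\in[\frac12,1]$. Plancherel's theorem now gives
$$16\int_Qg^2\ge c\,\delta^4\sum_\omega\int_N^{2N}|U_\omega(\xi)|^2\,d\xi=c\,\delta^4N\|u\|^2 .\qquad∎$$

### D.5 Proof of Lem. D.3: Sampling on the zero set

Fix a line in $Q$ parallel to the $z_1$-axis. On $[\zeta_l,\zeta_{l+1}]$, let $Ig$ be the affine function of $z_1$ that agrees with $g$ at the chosen zero in this interval and at the chosen zero in one adjacent interval. These two zeros are at least $\delta_1/2$ apart, and both lie within $2\delta_1$ of every point of the interval. Hence
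$$\int_Q(Ig)^2\le C\|g\|_{\mu_1}^2.\tag{9}$$

The map $I$ is linear and reproduces affine functions. For $j=(\omega,b)$, it reproduces $\phi_j$ outside the slab
$$Q_j=\{(z,t)\in Q:|t+\langle\omega,z\rangle-b|\le2\delta_1\},$$
and it errs by at most $2\delta_1$ inside. Thus $|g-Ig|\le2\delta_1\sum_j|u_j|\mathbf 1_{Q_j}$.

We bound the row sums of the matrix of volumes $|Q_j\cap Q_{j'}|$. Each slab has volume $4\delta_1$, and distinct parallel slabs are disjoint because $4\delta_1<\delta$. If a point of $Q_j$ lies in a slab of direction $\omega'\ne\omega$, then $\langle N(\omega'-\omega),z\rangle$ is within $4N\delta_1$ of an integer. Since $N(\omega'-\omega)$ is a nonzero integer vector, this inner product is uniform modulo $1$ for uniform $z\in[1,2]^{d-1}$. Such points therefore have volume at most $4\delta_1\cdot8N\delta_1$. Each row sum is at most
$$4\delta_1+32\,\delta_1^2N(N+1)^{d-1}\le C\delta_1^2N^d,$$
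where we used $N_1\le N^d$.

The matrix is symmetric and nonnegative, so its operator norm obeys the same bound. This gives
$$\int_Q(g-Ig)^2\le C\delta_1^4N^d\|u\|^2\le C\alpha^2\delta^3\|u\|^2 .$$
For small $\alpha$, Lem. D.2 yields $\int_Q(Ig)^2\ge c\,\delta^3\|u\|^2$. Combining this with (9) completes the proof. ∎
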